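# A safeguarded Levenberg-Marquardt method that converges superlinearly for continuously differentiable systems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Chen and Ma proved that the Levenberg-Marquardt method with the adaptive parameter $\|J_k^TF_k\|^{\pm\delta}$, $\delta\in[1,2]$, converges quadratically under a local error bound when the Jacobian is Lipschitz continuous. We remove the Lipschitz assumption and the upper limit on $\delta$ by adding a step bound that carries one number between iterations. No constant of the problem needs to be known, and convex constraints are allowed. Under the error bound, the new method converges locally Q-superlinearly for every continuously differentiable system. For $\delta\ge1$, its order is at least $1+\nu$ if the Jacobian is $\nu$-Hölder continuous, so it is quadratic in the Lipschitz case. With an Armijo line search, these rates hold whenever some accumulation point is a solution satisfying the error bound. We also prove that no method whose step depends only on the current residual, the current Jacobian and one of finitely many memory states is locally superlinear, from every state, on this class of systems.

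**Keywords:** systems of nonlinear equations; Levenberg-Marquardt method; error bound condition; superlinear convergence; global convergence

**Mathematics Subject Classification:** 65H10, 65K05, 90C30

## 1. Introduction

This paper is concerned with solving

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with Jacobian $J$, and $\Omega$ is closed and convex. The main case is $\Omega=\mathbb R^n$. There the Levenberg-Marquardt (LM) step at $x_k$ is given by

$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k, \tag{1.2}$$

with $F_k=F(x_k)$, $J_k=J(x_k)$ and $\lambda_k>0$. We write $X^*$ for the solution set, $\|\cdot\|$ for the 2-norm, and $N(x^*,b)$ for the closed ball of radius $b$ about $x^*\in X^*$.

At a nonsingular solution, continuity of $J$ suffices for Newton's method to converge superlinearly [14]. For nonisolated solutions, nonsingularity is usually replaced by the *local error bound*

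$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|,\qquad x\in\Omega\cap N(x^*,b). \tag{1.3}$$

Under (1.3) and with a Lipschitz Jacobian, Yamashita and Fukushima [17] obtained quadratic convergence for $\lambda_k=\|F_k\|^2$. Fan and Yuan [6] did so for $\lambda_k=\|F_k\|^\delta$, $\delta\in[1,2]$. Constraints are treated in [2, 10], and [8] is a survey.

For least-squares problems, Behling et al. [3] used a bound of the form

$$c\,\mathrm{dist}(x,X^*)\le\|J(x)^TF(x)\|,\qquad x\in N(x^*,b). \tag{1.4}$$

For the system (1.1), this implies (1.3) with another constant. Zheng, Chen and Ma [19] took $\lambda_k=\mu_k$, where

$$\mu_k=\min\{\|J_k^TF_k\|^{\delta},\ \|J_k^TF_k\|^{-\delta}\}. \tag{1.5}$$

Their main theorem gives local quadratic convergence when $\Omega=\mathbb R^n$, (1.4) holds, $J$ is Lipschitz continuous and $\delta\in[1,2]$.

Less smoothness has been handled by restricting the damping. In [15, 16] the Jacobian is Hölder continuous, and the admissible parameters depend on the Hölder exponent. The closest result known to us is that of Lee and Wright [11] on proximal Newton methods. They obtain superlinear convergence with a uniformly continuous Jacobian, provided that the damping decays sufficiently slowly. Their Jacobian must be square, and positive semidefinite at the limit. We know of no earlier method that is Q-superlinear on all continuously differentiable systems satisfying (1.3) without information about the problem.

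The difficulty is to keep the step of the order of $\mathrm{dist}(x_k,X^*)$, as Fischer's framework [7] requires, while solving the linearized system accurately. If $c$ were known, one could impose $\|d_k\|\le\|F_k\|/c$. If the rank of $J(x^*)$ were known and $\Omega=\mathbb R^n$, one could truncate the Jacobian as in [18]. We learn a sufficient step bound from the iterates instead. Put $f_k=\|F_k\|$ and

$$\ell_k=\inf\Big\{\frac{\|d\|}{f_k}:\ x_k+d\in\Omega,\ \|F_k+J_kd\|\le\frac{f_k}2\Big\}, \tag{1.6}$$

with $\inf\emptyset=\infty$. Starting from any $\tau_{-1}>0$, set

$$\tau_k=\max\big\{\tau_{k-1},\ \min\{16\ell_k,\ f_k^{-1/2}\}\big\}, \tag{1.7}$$

$$d_k=\operatorname{argmin}\big\{\|F_k+J_kd\|^2+\mu_k\|d\|^2:\ x_k+d\in\Omega,\ \|d\|\le\tau_kf_k\big\}. \tag{1.8}$$

We call this the *safeguarded LM method*. It uses one residual and one Jacobian per step. For $\Omega=\mathbb R^n$, one singular value decomposition reduces both (1.6) and (1.8) to scalar equations, and $d_k$ is the step of [19] whenever that step fits in the ball.

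The step in (1.6) is the discrepancy step of Hanke [9]. The trust region form of the LM method is classical [12], and Fan and Pan [5] used a regularized trust region subproblem for singular systems. What is new is the rule (1.7) and its analysis. Although $\tau_k$ need never reach $1/c$, we prove under (1.3) that iterates started near $x^*$ converge to a solution $\hat x$ and satisfy

$$\|x_{k+1}-\hat x\|\le C\big(\|F_k-J_k(x_k-\hat x)\|+\|x_k-\hat x\|^{1+\delta}\big) \tag{1.9}$$

for all but a bounded number of indices. The first term on the right is the one that governs Newton's method at a nonsingular solution. This result contains the main theorem of [19].

Section 2 proves (1.9), and Section 3 adds a line search. Section 4 shows that the rule (1.5) alone does not suffice, that finitely many memory states do not suffice, and that the dependence of the rate on the smoothness of $J$ is optimal. Section 5 concludes.

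## 2. Local convergence of the safeguarded LM method

We first study unit steps,

$$x_{k+1}=x_k+d_k, \tag{2.1}$$

with $x_0\in\Omega$, any $\delta>0$, and $d_k$ given by (1.5)–(1.8). The method stops if $x_k$ is *stationary*, that is, if $F_k^TJ_k(y-x_k)\ge0$ for all $y\in\Omega$. Otherwise $f_k>0$ and $\mu_k\in(0,1]$, so $d_k$ is well defined.

**Assumption 2.1.** *The map $F$ is continuously differentiable, $x^*\in X^*$, and (1.3) holds for some $b,c>0$.*

Let $L>0$ bound $\|J\|$ on $N(x^*,b)$. Given $T\ge16/c$, choose $b_1\in(0,b]$ such that, for all $x,y\in N(x^*,b_1)$,

$$\|J(x)-J(y)\|\le\frac1{64T},\qquad \|F(x)\|\le\frac1{T^2},\qquad \|J(x)^TF(x)\|^\delta\le\frac{c^2}8. \tag{2.2}$$

The mean value inequality then gives

$$\|F(x)-F(y)-J(z)(x-y)\|\le\frac{\|x-y\|}{64T},\qquad x,y,z\in N(x^*,b_1). \tag{2.3}$$

We use the notation

$$v_k=F_k+J_kd_k,\qquad p_k=-F_k^TJ_kd_k,\qquad e_k=F(x_k+d_k)-v_k.$$

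The first two lemmas do not need the error bound.

**Lemma 2.1.** *If $x_k$ is not stationary, then*

$$0<p_k\le f_k^2-\|v_k\|^2\le2p_k. \tag{2.4}$$

*If in addition $\|v_k\|>\tau_k\mu_k\|d_k\|$, then*

$$\|v_k\|\le\|v_k+J_kw\|+\frac{\|w\|}{\tau_k}\qquad\text{whenever }x_k+d_k+w\in\Omega. \tag{2.5}$$

*Proof.* The point $d=0$ is feasible in (1.8) and lies strictly inside the ball, so the ball constraint has a Lagrange multiplier. Hence there is $\lambda_k\ge\mu_k$, with $\lambda_k=\mu_k$ unless $\|d_k\|=\tau_kf_k$, such that

$$(J_k^Tv_k+\lambda_kd_k)^Tw\ge0\qquad\text{whenever }x_k+d_k+w\in\Omega. \tag{2.6}$$

For $\Omega=\mathbb R^n$ this is (1.2). Since $x_k$ is not stationary, $d_k\ne0$. Taking $w=-d_k$ gives

$$\lambda_k\|d_k\|^2\le-v_k^TJ_kd_k=p_k-\|J_kd_k\|^2. \tag{2.7}$$

Together with $f_k^2-\|v_k\|^2=2p_k-\|J_kd_k\|^2$, this proves (2.4).

Now let $\|v_k\|>\tau_k\mu_k\|d_k\|$. We claim that $\lambda_k\|d_k\|\le\|v_k\|/\tau_k$. This is clear if $\lambda_k=\mu_k$. Otherwise $\|d_k\|=\tau_kf_k$, and the claim follows from (2.7), because

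$$-v_k^TJ_kd_k=v_k^T(F_k-v_k)\le\|v_k\|f_k.$$

By (2.6) and the claim,

$$\|v_k\|^2\le v_k^T(v_k+J_kw)+\lambda_k\|d_k\|\|w\|\le\|v_k\|\Big(\|v_k+J_kw\|+\frac{\|w\|}{\tau_k}\Big).$$

Dividing by $\|v_k\|$ gives (2.5). ∎

The next lemma is the key step. If the ball was too small at iteration $k$, this shows up as a large value of $\ell_{k+1}$.

**Lemma 2.2.** *Let $x_{k+1}=x_k+d_k$ and $f_{k+1}>0$. If $\ell_{k+1}\le\tau_k/8$ and $\ell_{k+1}\|J_{k+1}-J_k\|\le1/8$, then*

$$f_{k+1}\le8\|e_k\|+\tau_k^2\mu_kf_k. \tag{2.8}$$

*Proof.* We have $F_{k+1}=v_k+e_k$ and $\|d_k\|\le\tau_kf_k$. So (2.8) holds if $\|v_k\|\le\tau_k\mu_k\|d_k\|$.

Otherwise, let $w$ attain the infimum that defines $\ell_{k+1}$. Then $\|w\|=\ell_{k+1}f_{k+1}$ and

$$v_k+J_kw=(F_{k+1}+J_{k+1}w)+(J_k-J_{k+1})w-e_k.$$

Applying (2.5) yields

$$f_{k+1}-\|e_k\|\le\|v_k\|\le\Big(\frac12+\frac18+\frac18\Big)f_{k+1}+\|e_k\|.$$

Thus $f_{k+1}\le8\|e_k\|$. ∎

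**Lemma 2.3.** *Let Assumption 2.1 hold, and let $x_k\in\Omega\cap N(x^*,b_1/2)$ with $f_k>0$. Then $x_k$ is not stationary and, whatever the value of $\tau_{k-1}$,*

$$\ell_k\le\frac1c,\qquad \tau_k=\max\{\tau_{k-1},16\ell_k\},\qquad \|v_k\|\le\frac58f_k. \tag{2.9}$$

*Proof.* Let $\bar x_k$ be a solution nearest to $x_k$, and put $\bar d=\bar x_k-x_k$. Then $\bar x_k\in N(x^*,b_1)$ and $\|\bar d\|\le f_k/c$. By (2.3), $\|F_k+J_k\bar d\|\le f_k/(64Tc)\le f_k/2$. Hence $\ell_k\le1/c$ and

$$F_k^TJ_k\bar d=F_k^T(F_k+J_k\bar d)-f_k^2\le-\tfrac12f_k^2, \tag{2.10}$$

so $x_k$ is not stationary. The formula for $\tau_k$ follows from $16\ell_k\le T\le f_k^{-1/2}$.

In particular, the step that attains (1.6) is feasible in (1.8). Comparing $d_k$ with it and using (2.2), we get

$$\|v_k\|^2\le\tfrac14f_k^2+\mu_kc^{-2}f_k^2\le\tfrac38f_k^2\le\big(\tfrac58f_k\big)^2.\qquad∎$$

For $\Omega=\mathbb R^n$, (2.10) gives $\|J_k^TF_k\|\ge cf_k/2$. So (1.3) and (1.4) are then equivalent, up to the values of $b$ and $c$.

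**Lemma 2.4.** *Let Assumption 2.1 hold, let $T\ge\max\{\tau_{-1},16/c\}$, and put $r=b_1/(2+8TL)$. If $x_0\in\Omega\cap N(x^*,r)$, then, until a solution is reached, the iteration (2.1) satisfies*

$$\tau_k\le T,\qquad \|x_{k+1}-x^*\|\le(1+4TL)\|x_0-x^*\|\le\frac{b_1}2,\qquad f_{k+1}\le\frac34f_k.$$

*Proof.* Suppose that the assertions hold for all indices below $k$. Then $x_k\in N(x^*,b_1/2)$, and Lemma 2.3 gives $\tau_k\le T$. Therefore

$$\sum_{j=0}^k\|d_j\|\le T\sum_{j=0}^kf_j\le4Tf_0\le4TL\|x_0-x^*\|,$$

which proves the second assertion. By (2.3), $\|e_k\|\le f_k/64$. Hence $f_{k+1}\le\|v_k\|+\|e_k\|\le\frac34f_k$. ∎

**Theorem 2.1.** *Under the hypotheses of Lemma 2.4, the iteration (2.1) either stops at a solution or converges to some $\hat x\in X^*$. In the second case,*

$$\|x_{k+1}-\hat x\|\le64T\,\|F_k-J_k(x_k-\hat x)\|+8T^3L^{1+2\delta}\|x_k-\hat x\|^{1+\delta} \tag{2.11}$$

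*for all $k$, with at most $\log_2(T/\tau_{-1})$ exceptions.*

*Proof.* By Lemmas 2.3 and 2.4, the method can stop only at a solution. If it does not stop, then $f_k\to0$ and $\sum_{j\ge k}\|d_j\|\le4Tf_k$. So $x_k$ converges to a solution $\hat x\in N(x^*,b_1/2)$, and

$$\|x_k-\hat x\|\le4Tf_k,\qquad f_k\le L\|x_k-\hat x\|. \tag{2.12}$$

The sequence $\{\tau_k\}$ is nondecreasing and lies in $[\tau_{-1},T]$. Thus $\tau_{k+1}>2\tau_k$ for at most $\log_2(T/\tau_{-1})$ indices. For any other $k$, (2.9) gives $\ell_{k+1}\le\tau_{k+1}/16\le\tau_k/8$, and (2.2) gives $\ell_{k+1}\|J_{k+1}-J_k\|\le1/8$. So (2.8) holds.

Next, write

$$e_k=\big[F_{k+1}-J_k(x_{k+1}-\hat x)\big]-\big[F_k-J_k(x_k-\hat x)\big].$$

By (2.3) and (2.12), the first bracket has norm at most $f_{k+1}/16$. Substituting in (2.8), we find

$$f_{k+1}\le16\|F_k-J_k(x_k-\hat x)\|+2T^2\mu_kf_k.$$

Now (2.11) follows from (2.12) and $\mu_k\le(Lf_k)^\delta$. ∎

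To read off the rates, let

$$\omega(t)=\max\{\|J(x)-J(y)\|:\ x,y\in N(x^*,b),\ \|x-y\|\le t\}.$$

**Theorem 2.2.** *Under the hypotheses of Lemma 2.4, suppose that the iteration does not stop. Then there is a constant $C$ such that, for all large $k$,*

$$\|x_{k+1}-\hat x\|\le C\big(\omega(\|x_k-\hat x\|)+\|x_k-\hat x\|^\delta\big)\|x_k-\hat x\|. \tag{2.13}$$

*In particular:*

*(a) the convergence is Q-superlinear for every $\delta>0$;*

*(b) if $J$ is $\nu$-Hölder continuous on $N(x^*,b)$, $0<\nu\le1$, the Q-order is at least $1+\min\{\nu,\delta\}$;*

*(c) if $J$ is Lipschitz continuous on $N(x^*,b)$, the convergence is Q-quadratic for every $\delta\ge1$.*

*Proof.* Since $F(\hat x)=0$, we have $\|F_k-J_k(x_k-\hat x)\|\le\omega(\|x_k-\hat x\|)\|x_k-\hat x\|$. Insert this in (2.11). For (a), note that $\omega(t)\to0$ as $t\to0$, because the ball is compact. ∎

**Remark 2.1.** Suppose that $\Omega=\mathbb R^n$, $J$ is Lipschitz continuous and $\delta\in[1,2]$. Near $x^*$, the step (1.2) with $\lambda_k=\mu_k$ satisfies

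$$\|d_k\|^2\le\mu_k^{-1}\|F_k+J_k\bar d\|^2+\|\bar d\|^2\le C_0^2f_k^2,$$

with $\bar d$ as in Lemma 2.3 and a constant $C_0$. If $\tau_{-1}\ge C_0$, the ball in (1.8) never alters this step. Hence Theorem 2.2(c) contains [19, Theorem 2.2].

## 3. Global convergence of the safeguarded LM method

Let $\Phi(x)=\frac12\|F(x)\|^2$. By (2.4), $\nabla\Phi(x_k)^Td_k=-p_k<0$ at every nonstationary iterate. The line search below therefore terminates, and convexity keeps the iterates in $\Omega$.

**Algorithm 3.1** (The safeguarded LM method with Armijo line search).

*Step 1:* Choose $x_0\in\Omega$, $\delta>0$, $\tau_{-1}>0$ and $\sigma\in(0,1/5]$. Put $k=0$.

*Step 2:* Stop if $x_k$ is stationary. Otherwise compute $d_k$ from (1.5)–(1.8).

*Step 3:* Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$\Phi(x_k+\alpha d_k)\le\Phi(x_k)-\sigma\alpha p_k. \tag{3.1}$$

*Step 4:* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

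We assume in this section that the algorithm does not stop. Since $f_k$ decreases, (1.7) gives

$$\tau_{-1}\le\tau_k\le\max\{\tau_{-1},f_k^{-1/2}\}. \tag{3.2}$$

**Theorem 3.1.** *If $F$ is continuously differentiable, every accumulation point of the iterates of Algorithm 3.1 is stationary.*

*Proof.* Suppose that a subsequence converges to $\bar x$ and that $\nabla\Phi(\bar x)^T(y-\bar x)<0$ for some $y\in\Omega$. Below, $k$ runs through the large indices of this subsequence.

We have $f_k\ge\|F(\bar x)\|>0$. By (3.2), the radii $\tau_kf_k$ lie between two positive constants. So $\{d_k\}$ is bounded, and $t(y-x_k)$ is feasible in (1.8) for all small $t>0$, uniformly in $k$. Its objective value is

$$f_k^2+2t\nabla\Phi(x_k)^T(y-x_k)+O(t^2),$$

again uniformly in $k$. Fixing a small $t$ and using (2.4), we obtain $p_k\ge\bar p$ for some $\bar p>0$.

By (3.1), $\alpha_k\to0$, so the trial value $2\alpha_k$ was rejected. The mean value theorem then gives points $y_k\to\bar x$ with

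$$(\nabla\Phi(y_k)-\nabla\Phi(x_k))^Td_k>(1-\sigma)\bar p.$$

This contradicts the continuity of $\nabla\Phi$. ∎

The next lemma uses a finite length argument of the type in [1]. It is the reason for the term $f_k^{-1/2}$ in (1.7).

**Lemma 3.1.** *If Assumption 2.1 holds at an accumulation point $x^*$ of the iterates of Algorithm 3.1, then $x_k\to x^*$ and $\{\tau_k\}$ is bounded.*

*Proof.* Since $F(x^*)=0$, $f_k$ decreases to zero. Choose $b_1$ by (2.2) with $T=\max\{\tau_{-1},16/c\}$, and let $x_k\in N(x^*,b_1/2)$. By (2.4) and (2.9), $p_k\ge f_k^2/4$. By (2.2) and (3.2), $\|d_k\|\le f_k^{1/2}$. Hence (3.1) gives $\sigma\alpha_kf_k^2/4\le f_k(f_k-f_{k+1})$, and

$$\|x_{k+1}-x_k\|\le\frac4\sigma\,\frac{f_k-f_{k+1}}{f_k^{1/2}}\le\frac8\sigma\big(f_k^{1/2}-f_{k+1}^{1/2}\big). \tag{3.3}$$

Take $K$ with $\|x_K-x^*\|+8f_K^{1/2}/\sigma\le b_1/2$. By induction and (3.3), all later iterates lie in $N(x^*,b_1/2)$, and their path has finite length. Thus $x_k\to x^*$. By (2.9), $\tau_k\le\max\{\tau_{K-1},16/c\}$ for $k\ge K$. ∎

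**Theorem 3.2.** *Let Assumption 2.1 hold at an accumulation point $x^*$ of the iterates of Algorithm 3.1. Then $x_k\to x^*$, and $\alpha_k=1$ for all large $k$. Moreover, (1.9) holds for all large $k$ with $\hat x=x^*$, and so do the conclusions of Theorem 2.2.*

*Proof.* By Lemma 3.1, $T=\max\{\sup_k\tau_k,16/c\}$ is finite. Let $r$ be the radius of Lemma 2.4 for this $T$, and take $K$ with $x_K\in N(x^*,r)$. The iteration (2.1), started from $x_K$ and $\tau_{K-1}$, satisfies $f_{k+1}\le\frac34f_k$. Since $p_k\le f_k^2$ by (2.4),

$$\Phi(x_k)-\Phi(x_k+d_k)\ge\tfrac7{32}f_k^2\ge\sigma p_k.$$

So each of these unit steps passes (3.1), and Algorithm 3.1 coincides with (2.1) from index $K$ on. Theorems 2.1 and 2.2 now apply. ∎

## 4. Examples and lower bounds

In this section there are no constraints. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,\frac14]$, $\psi=0$ on $[\frac12,\infty)$ and $|\psi'|\le8$. We first construct systems with prescribed data along a sequence.

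**Lemma 4.1.** *Let $u_k>0$ decrease to zero, and let $a_k,t_k,h_k,\beta_k$ satisfy*

$$0\le a_k\le2u_k\le t_k,\qquad \sum_kt_k<\infty,\qquad \frac{u_k}{t_k}\to0,\qquad \frac{h_k}{u_k}\to0,\qquad \beta_k\to0.$$

*Put $x_k=\sum_{i\ge k}(a_i,t_i)^T$. There is a continuously differentiable $F:\mathbb R^2\to\mathbb R^2$ with $F(0)=0$ and $\mathrm{dist}(x,X^*)\le\|F(x)\|$ for all $x$, such that*

$$F(x_k)=(u_k,h_k)^T,\qquad J(x_k)=\mathrm{diag}(1,\beta_k).$$

*If also $a_k-u_k+u_{k+1}=O(t_k^2)$, $h_k=O(u_k^2)$ and $\beta_k=O(u_k)$, then $J$ is Lipschitz continuous.*

*Proof.* Write $x=(\xi,\zeta)^T$ and $x_k=(\xi_k,\zeta_k)^T$. Define $F(x)=(\xi-\phi(\zeta),\,h(x))^T$, where

$$\phi(\zeta)=\sum_k(a_k-u_k+u_{k+1})\,\psi\Big(\frac{\zeta_k-\zeta}{t_k}\Big),$$

$$h(x)=\sum_k\big(h_k+\beta_k(\zeta-\zeta_k)\big)\,\psi\Big(\frac{\|x-x_k\|}{u_k}\Big).$$

Both series converge uniformly. In each of them, the derivatives of the terms have disjoint supports. These derivatives are $O(u_k/t_k)$ and $O(|h_k|/u_k+|\beta_k|)$, respectively. So the differentiated series converge uniformly, and $F$ is continuously differentiable. Under the additional hypotheses, the partial sums have uniformly bounded second derivatives, so $J$ is Lipschitz continuous.

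For $|\zeta-\zeta_k|\le u_k/2$, the cutoffs in $\phi$ equal one for indices $i\ge k$ and zero for $i<k$. Thus $\phi(\zeta)=\xi_k-u_k$ there. Since the discs $N(x_k,u_k/2)$ are disjoint, $F$ has the stated data at $x_k$.

On the $k$th disc, $\xi-\phi(\zeta)\ge u_k/2$, and $h$ vanishes outside the discs. Hence $X^*$ is the graph $\xi=\phi(\zeta)$, which contains the origin. Finally, $\mathrm{dist}(x,X^*)\le|\xi-\phi(\zeta)|\le\|F(x)\|$. ∎

Consider now any method for planar systems of the form

$$x_{k+1}=x_k+\Psi(F_k,J_k,s_k),\qquad s_{k+1}=\Gamma(F_k,J_k,s_k), \tag{4.1}$$

which stops when $F_k=0$. The memory state $s_k$ lies in a set $S$, and the maps $\Psi$ and $\Gamma$ are arbitrary. We call the method *locally superlinear* at $x^*$ if the following holds for every $s_0\in S$ and every neighborhood $U$ of $x^*$: each run started close enough to $x^*$ stays in $U$, and either stops or converges Q-superlinearly to a solution.

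The safeguarded method has this form, with $s_k=\tau_{k-1}$ and $S=(0,\infty)$. By Section 2, it is locally superlinear under Assumption 2.1. We show that this is impossible when $S$ is finite. The idea of the next lemma resembles the locking sequence argument of inductive inference [4].

**Lemma 4.2.** *Let $S$ be finite, and let (4.1) be locally superlinear at every nonsingular zero of every continuously differentiable map $\mathbb R^2\to\mathbb R^2$. For each nonsingular matrix $A$ there is a nonempty set $S_A\subset S$ such that every $s\in S_A$ satisfies*

$$E_s(w):=w+\Psi(Aw,A,s)=o(\|w\|)\qquad(w\to0),$$

*and $\Gamma(Aw,A,s)\in S_A$ for all small $w\ne0$.*

*Proof.* Draw an arrow from $s$ to $s'$ if $\Gamma(Aw,A,s)=s'$ for arbitrarily small $w\neq0$. Since $S$ is finite, there is $\rho_2\in(0,1]$ such that every transition with $0<\|w\|\le\rho_2$ follows an arrow. Let $S_A$ be a minimal nonempty set that no arrow leaves. By minimality, each of its states can be reached from every other.

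Call $s$ *bad* if $E_s(w)$ is not $o(\|w\|)$, and suppose that $S_A$ contains a bad state. There is $\kappa>0$ such that every bad $s$ admits arbitrarily small $w\ne0$ with $\|E_s(w)\|\ge\kappa\|w\|$.

We construct blocks $j=3,4,\dots$, beginning in any state of $S_A$. Block $j$ consists of consecutive nonzero iterates $w^j_0,\dots,w^j_{N_j}$ of a run on the linear system $Aw=0$. It starts in the state that block $j-1$ produced. Let $\hat w^j$ be the next iterate of this run, and put $\rho_j=\min_i\|w_i^j\|$. We require

$$\max_i\|w_i^j\|\le4^{-j}\rho_{j-1},\qquad \|\hat w^j\|\le4^{-j}\rho_j. \tag{4.2}$$

The first requirement keeps all states in $S_A$.

*Case I: the starting state is not bad.* Take a single small $w_0^j$ that realizes the first arrow of a shortest path to a bad state. Then (4.2) holds if $w_0^j$ is small enough.

*Case II: the starting state $s$ is bad.* Take a small $w_0^j$ with $\|E_s(w^j_0)\|\ge\kappa\|w_0^j\|$. By hypothesis, if $w_0^j$ is small enough, the whole run satisfies the first requirement and either reaches zero or converges to zero superlinearly. Cutting it at the last nonzero iterate, or sufficiently late, gives (4.2) with $N_j\ge1$.

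Case II occurs infinitely often, because Case I reduces the distance to a bad state.

We now join the blocks. Put $z_3=0$ and $z_{j+1}=z_j+\hat w^j-w_0^{j+1}$. By (4.2), $\|z_{j+1}-z_j\|\le2\cdot4^{-j}\rho_j$. So $z_j$ has a limit $z_\infty$, and $\|z_i-z_j\|\le\rho_j/24$ for $j\le i\le\infty$. Define

$$F(x)=A\Big(x-\sum_j\psi\Big(\frac{\|x-z_j\|}{\rho_j}\Big)(z_{j+1}-z_j)\Big). \tag{4.3}$$

The $j$th term and its derivative are $O(4^{-j})$, so $F$ is continuously differentiable. Each cutoff equals one near $z_\infty$. Hence $F(z_\infty)=0$ and $J(z_\infty)=A$.

A point $z_i+w_l^i$ is at distance less than $\rho_j/4$ from $z_j$ if $j<i$, and more than $\rho_j/2$ if $j\ge i$. Near this point, therefore, $F(x)=A(x-z_i)$. It follows that these points, taken in order, form an infinite run of (4.1) on $F$, which converges to $z_\infty$.

At the first step of each Case II block, the ratio of consecutive errors is at least $23\kappa/25$. So no tail of this run converges Q-superlinearly. The tails start arbitrarily close to the nonsingular zero $z_\infty$, which is a contradiction. ∎

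**Theorem 4.1.** *Under the hypotheses of Lemma 4.2, there are a continuously differentiable $F:\mathbb R^2\to\mathbb R^2$, satisfying (1.3) and (1.4) at $x^*=0$, and a run of (4.1) with $x_k\to0$ and $k^3\|F_k\|\to1$. Consequently, no method (4.1) with finite $S$ is locally superlinear on all planar systems satisfying Assumption 2.1.*

*Proof.* Let $A_j=\mathrm{diag}(1,j^{-2})$ for $j\ge3$. There is an infinite set $\mathcal J$ of indices for which $S_{A_j}$ is one and the same set $S'$. For $j\in\mathcal J$, Lemma 4.2 gives $R_j>0$ with the following property. If $s\in S'$ and $w=u(1,j)^T$ with $0<u\le R_j$, then

$$\|w+\Psi(A_jw,A_j,s)\|\le u,\qquad \Gamma(A_jw,A_j,s)\in S'.$$

Put $u_k=k^{-3}$, and let $j_k$ be the largest $j\in\mathcal J$ with $j\le k$ and $u_k\le R_j$. It exists for all $k$ from some $k_0$ on, and $j_k\to\infty$. Let $w_k=u_k(1,j_k)^T$. Starting from any $s_{k_0}\in S'$, define

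$$(a_k,t_k)^T=-\Psi(A_{j_k}w_k,A_{j_k},s_k),\qquad s_{k+1}=\Gamma(A_{j_k}w_k,A_{j_k},s_k).$$

Then $0\le a_k\le2u_k$ and $(j_k-1)u_k\le t_k\le(k+1)u_k$. So Lemma 4.1 applies with $h_k=u_k/j_k$ and $\beta_k=j_k^{-2}$. It gives $F(x_k)=A_{j_k}w_k$ and $J(x_k)=A_{j_k}$, so $\{x_k\}$ is a run of (4.1) with $\|F_k\|/u_k\to1$. Since $\|F_k\|=O(\|x_k\|)$, no tail of this run converges even R-linearly. ∎

**Example 4.1** (The rule (1.5) with a continuous Jacobian). Let $\delta>0$. The method (1.2) with $\lambda_k=\mu_k$ has a single state, and

$$E(w)=\mu(A^TA+\mu I)^{-1}w=o(\|w\|),$$

because $\mu\to0$ as $w\to0$. Thus the conclusion of Lemma 4.2 holds, and the proof of Theorem 4.1 produces a sublinear run under (1.4).

That proof works for any decreasing $u_k>0$ with $\sum ku_k<\infty$. Given $\eta\in(0,1)$, take $u_k=(\eta/2)^k$. Every step then passes the acceptance test $\|F_{k+1}\|\le\eta\|F_k\|$ of [19, Algorithm 3.1], while $\|F_{k+1}\|/\|F_k\|\to\eta/2$. So that line search algorithm is not superlinear on this class either.

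**Example 4.2** (The rule (1.5) with $\delta>2$). Choose $0<\theta<\min\{\frac12,\frac\delta2-1\}$ and a small $u_0>0$, and put

$$u_{k+1}=u_k^{2-2\theta},\qquad h_k=u_k^2,\qquad \beta_k=u_k^{1+\theta}.$$

For the data $F_k=(u_k,h_k)^T$ and $J_k=\mathrm{diag}(1,\beta_k)$, we have $\mu_k\sim u_k^\delta=o(\beta_k^2)$. The step (1.2) with $\lambda_k=\mu_k$ is $-(a_k,t_k)^T$, where

$$a_k=\frac{u_k}{1+\mu_k},\qquad t_k=\frac{\beta_kh_k}{\beta_k^2+\mu_k}\sim u_k^{1-\theta}.$$

All hypotheses of Lemma 4.1 hold, including those for a Lipschitz Jacobian. The resulting run has $\|x_k\|\sim t_k$, so its order is exactly $2-2\theta<2$. Hence Theorem 2.2(c) fails for every $\delta>2$ without the safeguard.

**Example 4.3** (Optimality of the rate). We use a standard resisting oracle argument [13]. Let $\bar\omega:[0,\infty)\to[0,\frac1{32}]$ be continuous, concave and nondecreasing, and vanish only at zero. Put

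$$\rho_0=1,\qquad \rho_{k+1}=\bar\omega(\rho_k)\rho_k.$$

Consider any deterministic method for scalar equations that evaluates $F$ and $F'$ at one point $x_k$ per iteration. Its memory may be unlimited.

Set $z_0=0$. Given $x_k$, choose $z_{k+1}=z_k\pm2\rho_{k+1}$ so that $|x_k-z_{k+1}|\ge2\rho_{k+1}$. Then $|z_i-z_j|\le2\rho_j/31$ for $j\le i\le\infty$. Define $F$ by (4.3), with $A=1$ and the sum taken over $j\ge0$. The terms with $j>k$ vanish near $x_k$. So the data at $x_k$ depend only on $z_0,\dots,z_{k+1}$, and the construction is consistent.

The derivatives of the terms have disjoint supports. The $j$th derivative is bounded by $16\bar\omega(\rho_j)\le\frac12$ and has Lipschitz constant $O(\bar\omega(\rho_j)/\rho_j)$. Hence $F'\ge\frac12$ and, by concavity, $F'$ has modulus of continuity $O(\bar\omega)$. The only zero of $F$ is $z_\infty$, and $|x_k-z_\infty|\ge\rho_{k+1}$ for every $k$.

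Conversely, let $J$ have modulus $O(\bar\omega)$ and let $\delta\ge1$. Since $t=O(\bar\omega(t))$ as $t\to0$, (2.13) shows that the errors of the safeguarded method eventually obey the recursion of $\rho_k$, up to a constant factor in each step. In this sense the method is optimal for all such moduli at once.

## 5. Conclusions

With the remembered step bound (1.7), the adaptive LM method satisfies a Newton-type error estimate under the local error bound and continuous differentiability alone. It is Q-superlinear for every $\delta>0$, and Q-quadratic for every $\delta\ge1$ when the Jacobian is Lipschitz continuous. Both statements are false for the rule (1.5) without the safeguard. Among methods of the form (4.1) that must work from every state, the first statement requires infinitely many memory states. These results are theoretical, and we have not tested the method numerically.

## References

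1. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
2. R. Behling, A. Fischer, A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods, *Optim. Lett.*, **6** (2012), 927–940.
3. R. Behling, D. S. Gonçalves, S. A. Santos, Local convergence analysis of the Levenberg–Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition, *J. Optim. Theory Appl.*, **183** (2019), 1099–1122.
4. L. Blum, M. Blum, Toward a mathematical theory of inductive inference, *Inform. Control*, **28** (1975), 125–155.
5. J. Y. Fan, J. Y. Pan, An improved trust region algorithm for nonlinear equations, *Comput. Optim. Appl.*, **48** (2011), 59–70.
6. J. Y. Fan, Y. X. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing*, **74** (2005), 23–39.
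7. A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, *Math. Program.*, **94** (2002), 91–124.
8. A. Fischer, A. F. Izmailov, M. V. Solodov, The Levenberg–Marquardt method: an overview of modern convergence theories and more, *Comput. Optim. Appl.*, **89** (2024), 33–67.
9. M. Hanke, A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems, *Inverse Problems*, **13** (1997), 79–95.
10. C. Kanzow, N. Yamashita, M. Fukushima, Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, *J. Comput. Appl. Math.*, **172** (2004), 375–397.
11. C.-P. Lee, S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.
12. J. J. Moré, The Levenberg-Marquardt algorithm: implementation and theory, In: *Numerical analysis*, Lecture Notes in Math., **630**, Berlin: Springer, 1978, 105–116.
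13. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, New York: Wiley, 1983.
14. J. M. Ortega, W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, New York: Academic Press, 1970.
15. B. Symoens, M. Rahimi, M. Ahookhosh, Inexact Levenberg-Marquardt methods under Hölder metric subregularity, arXiv:2507.16461, 2025.
16. H. Y. Wang, J. Y. Fan, Convergence rate of the Levenberg-Marquardt method under Hölderian local error bound, *Optim. Methods Softw.*, **35** (2020), 767–786.
17. N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, In: *Topics in numerical analysis*, Vienna: Springer, 2001, 239–249.
18. Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, *Math. Comp.*, **92** (2023), 2795–2824.
19. L. Zheng, L. Chen, Y. F. Ma, A variant of the Levenberg-Marquardt method with adaptive parameters for systems of nonlinear equations, *AIMS Math.*, **7** (2022), 1241–1256.
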